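\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbf X}
\newcommand{\Sf}{\mathbf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\Lim}{Lim}
\DeclareMathOperator*{\Liminf}{Liminf}
\DeclareMathOperator*{\Limsup}{Limsup}

\begin{document}
\title{A short convergence proof for Pareto optimal multi-robot motion planning under a corrected grid condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Zhu proposed a multi-grid value iteration for the Pareto optimal arrival times of a robot team and stated that it converges in the epigraphical profile sense. We show that the statement is false under its printed hypotheses, even for one robot, and give a short proof of a corrected one. It suffices that the spatial tolerance $h_p$ on each grid be at least the covering radius of the preceding grid, which is achieved by using $h_{p-1}$ in place of $h_p$. Convergence then holds at every state under the original assumptions on the dynamics and on the separation of the goals. With the original tolerance, it holds if the time spanned by the iterations on each grid tends to infinity, and also, for robots of nonzero top speed, at states whose optimal times can be approached with positive clearance. Throughout, the safety and goal regions are closed, robots stop on arrival, and the recursion is the one analyzed by Zhao and Zhu, which differs from their pseudocode in two boundary rules. The proof reads each computed value as the cost of a path through the grids, and then needs only rounding and the Arzel\`a--Ascoli theorem.
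\end{abstract}

\begin{IEEEkeywords}
multi-robot motion planning, Pareto optimality, value iteration, multi-grid methods
\end{IEEEkeywords}

\section{Introduction}

When several robots share a workspace, one of them can often arrive sooner only by delaying another. The natural object to compute is then the Pareto frontier of the arrival time vectors, as a function of the initial state. Obstacles and a lack of controllability can make this function discontinuous, so the convergence of grid approximations is a delicate matter.

Set-valued numerical analysis is suited to such problems. Saint-Pierre \cite{SP} approximated viability kernels by those of finite systems. Cardaliaguet, Quincampoix and Saint-Pierre \cite{CQS} applied this approach to minimal time functions under state constraints, and Guigue \cite{Gu} applied it to finite-horizon multiobjective control. These methods solve the discrete problem completely on each grid.

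Anytime algorithms refine the grid before the discrete problem is solved. Examples are those of Mueller et al.\ \cite{MZKF} for differential games, of Zhao and Zhu \cite{ZZ} for robot teams, and of Zhao et al.\ \cite{iP} for a single robot. All three analyses compare the iterates with the fixed point of the Bellman operator on each grid. The only argument we know for the multi-robot result \cite[Theorem IV.1]{ZZ} is the original one. It treats the fixed points through viability kernels, introduces an auxiliary Bellman operator, derives a contraction in the Hausdorff distance, and sums the refinement errors over windows of grids.

\emph{Contribution statement:} We compare the iterates directly with continuous motions. Every computed value is the cost of a discrete path that runs from the finest grid toward coarser ones. Limits of such paths are safe motions, and safe motions can be rounded to such paths. No fixed point, contraction or viability kernel is needed.

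The theorem cannot be proved exactly as printed, because a refinement can discard every node that carries information (Section~\ref{sec:corridor}). We obtain its conclusion at every state, with no controllability or boundary regularity, once $h_p$ is replaced by $h_{p-1}$ in the algorithm (Corollary~\ref{cor:main}). For the original $h_p$ we prove one of the two inclusions in general, and the other under a condition on the iteration counts or on clearance (Theorem~\ref{thm:main}). As in the analysis of \cite{ZZ}, the safety and goal regions are closed, robots stop on arrival, all nodes of the discrete safety region are updated, and all other nodes receive the worst value. The pseudocode of \cite{ZZ} departs from the last two rules, and each departure can destroy convergence (Section~\ref{sec:rules}).

The ingredients are classical. Reading value iteration as a finite-horizon problem is standard dynamic programming \cite{Be}. The limit argument is the convergence theorem for differential inclusions \cite{AC}, which we reprove in the case needed. The pairing of limits with rounding, and the one-step error estimate, underlie \cite{SP,CQS}. The clearance condition is modeled on that of \cite{KF}. What we add is their application to a single path crossing many grids, together with the correction and the counterexamples.

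\section{Problem Formulation}\label{sec:problem}

Robot $i\in\{1,\dots,N\}$ has state space $X_i\subseteq\mathbb R^\nu$, control set $U_i$ and dynamics
\begin{equation}\label{eq:dyn}
\dot x_i\in F_i(x_i)\triangleq\{f_i(x_i,u)\mid u\in U_i\}.
\end{equation}
It has an obstacle region $X_i^O$ and a nonempty goal region $G_i\subseteq X_i\setminus X_i^O$. Distinct goal regions are at least $\sigma>0$ apart. With $\X\triangleq\prod_iX_i$ and $d$ the Euclidean distance, the free regions and the safety region are
\begin{align*}
X_i^F&\triangleq\{\xi\in X_i\setminus X_i^O\mid d(\xi,G_j)\ge\sigma\ \forall j\ne i\},\\
\Sf&\triangleq\{x\in\textstyle\prod_iX_i^F\mid\|x_i-x_j\|\ge\sigma\ \forall i\ne j\}.
\end{align*}
Note that $G_i\subseteq X_i^F$.

For a curve $y:[0,T]\to\Sf$ with $0\le T<\infty$, let $\vartheta_i(y)$ be the first time at which $y_i\in G_i$, or $\infty$ if there is none. A \emph{motion} from $x$ is a Lipschitz curve of this kind with $y(0)=x$ such that each $y_i$ satisfies \eqref{eq:dyn} almost everywhere before $\vartheta_i(y)$ and is constant afterwards.

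The Kruzhkov transform $\Psi(t)\triangleq(1-e^{-t_i})_i$ maps $[0,\infty]^N$ homeomorphically onto $[0,1]^N$ and preserves the componentwise order $\preceq$. Write $\one$ for the all-ones vector and $\mathcal E(A)$ for the set of minimal elements of $A$. Put
\[
A(x)\triangleq\{\one\}\cup\{\Psi(\vartheta(y))\mid y\text{ is a motion from }x\}.
\]
The function to be computed is $v^*(x)\triangleq\mathcal E(\cl A(x))$. We define $A^\circ(x)$ like $A(x)$, but with only those motions that stay in the interior of $\Sf$ in $\mathbb R^{N\nu}$.

\begin{remark}
Stopping on arrival is built into both the algorithm of \cite{ZZ} and the dynamics $\Phi$ of its appendix. That paper phrases the problem in terms of feedback policies, and its formula for $\vartheta$ asks for safety at all times when some robot never arrives. Remark~\ref{rem:feedback} reconciles these two points with the definition above.
\end{remark}

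\section{Assumptions and Notations}

\begin{assumption}\label{as:model}
The sets $X_i$ and $U_i$ are nonempty and compact, $f_i$ is continuous, and $F_i$ is convex-valued and $l_i$-Lipschitz in the Hausdorff distance. The sets $\Sf$ and $G_i$ are closed.
\end{assumption}

The first sentence is \cite[Assumption III.1]{ZZ}, whose growth condition follows from compactness. Closedness is used in \cite{ZZ} without being listed. Let $M_i\triangleq\max\|f_i\|$, $M^+\triangleq(\sum_iM_i^2)^{1/2}$ and $l^+\triangleq(\sum_il_i^2)^{1/2}$.

We write $\B$ for the closed unit ball and $\circ$ for the componentwise product. For $A\subseteq[0,1]^N$, let $A^\uparrow\triangleq(A+\mathbb R^N_{\ge0})\cap[0,1]^N$. If $A$ is compact, each of its points lies above a minimal one, so $\mathcal E(A)^\uparrow=A^\uparrow$. The \emph{epigraphical profile} of a set-valued map $v$ is $E_v(x)\triangleq v(x)^\uparrow$. In particular, $E_{v^*}(x)=(\cl A(x))^\uparrow$.

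For sets $W_p$, $\Liminf W_p$ consists of the limits of sequences $\tau^p\in W_p$, and $\Limsup W_p$ of their cluster points. Both are closed. When they agree, their common value is $\Lim W_p$.

\section{Algorithm Statement and Performance Guarantee}

\subsection{Algorithm statement}

We restate the algorithm of \cite{ZZ} as a recursion. Take nonempty finite grids $X_i^1\subseteq X_i^2\subseteq\dots\subseteq X_i$, and let $\X^p\triangleq\prod_iX_i^p$ and $\X^0=\Sf^0\triangleq\emptyset$. The covering radii of $X_i^p$ and $\X^p$ are
\[
\rho_{i,p}\triangleq\max_{\xi\in X_i}d(\xi,X_i^p),\qquad
\rho_p\triangleq\Big(\sum_i\rho_{i,p}^2\Big)^{1/2}.
\]
Grid $p$ has a spatial tolerance $h_p>0$, a time step $\epsilon_p>2h_p$ and an iteration count $n_p$. Set
\begin{align*}
\Sf^p&\triangleq(\Sf+h_p\B)\cap\X^p,\qquad r_i^p\triangleq M_i\epsilon_p+h_p,\\
\alpha_p&\triangleq2h_p+\epsilon_ph_pl^++\epsilon_p^2l^+M^+,\\
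\kappa_p&\triangleq(\lceil\epsilon_p/h_p\rceil-2)h_p\in[\epsilon_p-2h_p,\epsilon_p].
\end{align*}

Robot $i$ is \emph{parked} at the node $z$ on grid $p$ if $d(z_i,G_i)\le r_i^p$, and \emph{active} otherwise. The vector $\chi^p(z)$ has entry $0$ for parked robots and $1$ for active ones. Two sets are attached to $z\in\Sf^p$:
\begin{itemize}
\item The successors $\tilde X^p(z)$ are the $z'\in\Sf^p$ with $z_i'=z_i$ for parked $i$ and $z_i'\in z_i+\epsilon_pF_i(z_i)+\alpha_p\B$ for active $i$.
\item The equivalent nodes $X_E^p(z)$ are the $z'\in\X^p$ with $d(z_i',G_i)\le r_i^p$ for parked $i$ and $z_i'=z_i$ for active $i$.
\end{itemize}

On grid $p$ the algorithm computes $v_0^p,\dots,v_{n_p}^p$ and outputs $v^p\triangleq v_{n_p}^p$. These maps equal $\{\one\}$ on $\X^p\setminus\Sf^p$. Let $\tilde v^{p-1}(z)$ be $v^{p-1}(z)$ on $\X^{p-1}$, $\{\chi^p(z)\}$ on $\Sf^p\setminus\X^{p-1}$, and $\{\one\}$ on the rest of $\X^p$. For $z\in\Sf^p$, with $\delta\triangleq\Psi(\kappa_p\chi^p(z))$,
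\begin{align}
v_0^p(z)&=\begin{cases}
v^{p-1}(z),&z\in\X^{p-1},\\
\bigcup_{z'\in X_E^p(z)}\tilde v^{p-1}(z'),&z\notin\X^{p-1},
\end{cases}\label{eq:init}\\
v_n^p(z)&=\mathcal E\big(\{\delta+\tau-\delta\circ\tau\mid z'\in\tilde X^p(z),\notag\\
&\hspace{35mm}\tau\in v_{n-1}^p(z')\}\big).\label{eq:update}
\end{align}
Successor sets are taken to be nonempty in \cite{ZZ}. We do not assume this, and put $v_n^p(z)=\{\chi^p(z)\}$ for $n\ge1$ if $\tilde X^p(z)=\emptyset$. Stopping early at a fixed point does not change the output.

\subsection{Performance guarantee}

\begin{assumption}\label{as:par}
The parameters satisfy the following.
\begin{itemize}
\item[(B1)] The sequences $\epsilon_p$ and $h_p$ are nonincreasing, $\epsilon_p\to0$, $h_p/\epsilon_p\to0$, and $\rho_p\le h_p$.
\item[(B2)] Every $n_p\ge1$, and $\sum_pn_p\epsilon_p=\infty$.
\item[(B3)] If $j\ne i$ and $\xi\in X_j^F$, then $d(\xi,G_i)>\sigma+r_i^1$.
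\end{itemize}
\end{assumption}

These conditions follow from the hypotheses of \cite{ZZ}. There $h_p$ is the resolution of $\X^p$, which we read as $\rho_p\le h_p$. Conditions (B1) and (B3) then come from (A7) and (A9) of that paper. Its Assumption IV.1 bounds $\sum n_p\kappa_p$ below by a positive constant on infinitely many disjoint windows, and its loop runs at least once per grid. This gives (B2). It also assumes
\begin{equation}\tag{A8}
h_{p-1}\le\alpha_p.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and \ref{as:par} hold, and let $\rho_p\le\eta_p\to0$. For $x\in\X$, put
\[
W_p(x)\triangleq\bigcup_{z\in(x+\eta_p\B)\cap\X^p}E_{v^p}(z).
\]
Then $\Limsup_pW_p(x)\subseteq E_{v^*}(x)$. Moreover,
\begin{equation}\label{eq:conv}
E_{v^*}(x)=\Lim_{p\to\infty}W_p(x)
\end{equation}
under any one of the following conditions:
\begin{itemize}
\item[(a)] $\rho_{p-1}\le h_p$ for all large $p$;
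\item[(b)] $n_p\epsilon_p\to\infty$;
\item[(c)] $\rho_{p-1}\le\alpha_p$ for all large $p$, every $M_i$ is positive, and $v^*(x)\subseteq\cl A^\circ(x)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:model} hold, and let the parameters satisfy Assumptions IV.1 and IV.2 of \cite{ZZ}. Run the recursion with $h_{p-1}$ in place of $h_p$ for all $p$ beyond a sufficiently large index. Then \eqref{eq:conv} holds at every $x\in\X$, with $\eta_p=h_p$.
\end{corollary}

\subsection{Discussion}

The conclusion of \cite[Theorem IV.1]{ZZ} is \eqref{eq:conv} at every $x$ with $\eta_p=h_p$. Condition (A8) makes the perturbation $\alpha_p$ large enough to reach the preceding grid, but the node reached may lie outside $\Sf^p$. Condition (a) closes this gap and places no restriction on the planning problem. If $h_p$ is halved at each refinement, the corollary amounts to doubling it.

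The first requirement in (c) follows from (A8). For robots that can move, the original parameters therefore suffice wherever the optimal times can be approached with positive clearance. Update windows play no role in any of the three cases. Under (a), even one iteration per grid is enough if $\sum_p\epsilon_p=\infty$.

\section{Analysis}

The proof of Theorem~\ref{thm:main} has three steps.

Step 1 expresses the computed values as costs of discrete paths, which we call chains.

Step 2 turns a sequence of chains into a motion. This bounds the upper limit.

Step 3 turns a motion into chains. This bounds the lower limit, and is the only step that uses (a), (b) or (c).

Assumptions~\ref{as:model} and \ref{as:par} are in force in all the lemmas. The proofs are in Section~\ref{sec:proofs}.

\subsection{Values as costs of chains}

\begin{definition}
A \emph{chain} is a finite nonempty sequence of triples $(z,q,n)$, with $z\in\Sf^q$ and $0\le n\le n_q$, in which every step is of one of two kinds.
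\begin{itemize}
\item A \emph{move} $(z,q,n)\to(z',q,n-1)$ has $z'\in\tilde X^q(z)$. It takes time $\epsilon_q$ and charges $\kappa_q$ to each robot active at $z$.
\item A \emph{transfer} $(z,q,0)\to(z',q-1,n_{q-1})$ has $z'=z$ if $z\in\X^{q-1}$, and $z'\in X_E^q(z)$ otherwise. It takes no time and charges nothing.
\end{itemize}
The \emph{cost} $c\in[0,\infty]^N$ has $c_i$ equal to the total charge of robot $i$ if that robot is parked at the last triple, and $c_i=\infty$ otherwise.
\end{definition}

A transfer does not displace an active robot. A parked robot remains parked along a chain, because $r_i^q\le r_i^{q-1}$.

\begin{lemma}\label{lem:chain}
For $z\in\Sf^q$ and $0\le n\le n_q$,
\[
E_{v_n^q}(z)=\{\Psi(c)\mid c\text{ is the cost of a chain from }(z,q,n)\}^\uparrow.
\]
\end{lemma}

\subsection{From chains to motions}

\begin{lemma}\label{lem:limit}
For infinitely many $p$, let a chain from $(z^p,p,n_p)$ with cost $c^p$ be given. If $z^p\to x$ and $c^p\to c$ in $[0,\infty]^N$, then some motion $y$ from $x$ has $\vartheta(y)\preceq c$.
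\end{lemma}

\subsection{From motions to chains}

Let $y$ be a motion from $x$, and let $x^p$ be a node of $\X^p$ nearest to $x$.

\begin{lemma}\label{lem:round}
Under (a) or (b), for all large $p$ some chain from $(x^p,p,n_p)$ has cost $\preceq\vartheta(y)$.
\end{lemma}

The following variant is needed only for case (c).

\begin{lemma}\label{lem:interior}
Suppose that $\rho_{p-1}\le\alpha_p$ for all large $p$, that every $M_i>0$, and that $y$ stays in the interior of $\Sf$. Then there are chains from $(x^p,p,n_p)$ with costs $\preceq\vartheta(y)+o(1)\one$ as $p\to\infty$.
\end{lemma}

\section{Counterexamples}

\subsection{Failure under the printed hypotheses}\label{sec:corridor}

This example applies both to the recursion above and to the pseudocode of \cite{ZZ}. Take one robot with
\[
\X=[0,2]\times[0,1],\quad U=[-1,1],\quad f((a,b),u)=(bu,0),
\]
so that $M^+=l^+=1$. The obstacle is the complement of the corridor $\Sf=[0,2]\times\{1/2\}$, and the goal is $G=\{(0,1/2)\}$. From $x=(2,1/2)$ the constant policy $u=-1$ is optimal and arrives at time $4$. Thus $E_{v^*}(x)=[1-e^{-4},1]$.

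Let $g_p=3^{-p-1}$ and $\X^p=\X\cap g_p\mathbb Z^2$. Fix $\theta\in[1/\sqrt2,3/2)$ and put
\[
h_p=\theta g_p,\qquad\epsilon_p=\sqrt{h_p},\qquad n_p=\lceil1/\kappa_p\rceil.
\]
The choice $\theta=1$ makes $h_p$ the mesh size, and $\theta=1/\sqrt2$ makes it the covering radius. All hypotheses of \cite[Theorem IV.1]{ZZ} hold. Indeed, $h_p<1/4$ gives $\epsilon_p>2h_p$, both $\epsilon_p$ and $h_p/\epsilon_p$ decrease to $0$, and $\alpha_p\ge3h_p=h_{p-1}$. Condition (A9) is vacuous, and the window assumption holds with $\bar D=1$ and $\gamma=e^{-1}$. Successor sets are nonempty, since every node of $\Sf^p$ is its own successor.

The number $1/2$ lies midway between consecutive multiples of $g_{p-1}$. Every node of $\X^{p-1}$ is therefore at distance at least $3g_p/2>h_p$ from $\Sf$, so
\[
\Sf^p\cap\X^{p-1}=\emptyset.
\]
Hence $v_0^p(z)=\{1\}$ for every $z\in\Sf^p$ with $d(z,G)>\epsilon_p+h_p$. Successors of $z$ lie in $\Sf^p$ and within $\epsilon_p+\alpha_p$ of $z$. By induction, $v_n^p(z)=\{1\}$ whenever $z\in\Sf^p$ and
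\[
d(z,G)>\epsilon_p+h_p+n(\epsilon_p+\alpha_p).
\]
For $n\le n_p+1$, which covers the extra pass made by the printed loop, the right side is at most $1+o(1)$. Nodes within $h_p$ of $x$ belong to $\Sf^p$ and are at distance $2+o(1)$ from $G$. With $\eta_p=h_p$, we get $W_p(x)=\{1\}$ for all large $p$, and \eqref{eq:conv} fails.

The example locates a gap in \cite{ZZ}. The proof of its Theorem V.2 takes the values outside $\Sf^p$ to be $\one$, whereas the proof of its Lemma V.6 lets every node of $\X^{p-1}$ pass its value to grid $p$. These steps conflict on $\Sf^{p-1}\setminus\Sf^p$, which here is all of $\Sf^{p-1}$.

Refining the grids in the first coordinate by a fixed integer factor $K$ leaves the argument intact and gives $\rho_{p-1}/h_p=\frac3{2\theta}\sqrt{1+K^{-2}}$. This ratio can be arbitrarily close to $1$. So (a) cannot be relaxed to $\rho_{p-1}\le Ch_p$ for any $C>1$.

\subsection{Two boundary rules in the pseudocode}\label{sec:rules}

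Our recursion assigns $\{\one\}$ outside $\Sf^p$ and updates all of $\Sf^p$. The analysis of \cite{ZZ} does the same; see its Theorem V.1, Remark V.1 and the proof of Lemma V.8. Neither of the corresponding rules in its pseudocode can be substituted.

First, the pseudocode lets old nodes outside $\Sf^p$ keep their values. In the corridor with $\theta=1$, the node $(0,4/9)$ receives the value $0$ on the first grid and keeps it forever, whatever the $n_p$. This node is not in $\Sf$, so its true value is $1$.

Second, the pseudocode skips the update within $M^+\epsilon_p+h_p$ of $\prod_iG_i$, where for $N\ge2$ some robot may still be active. Take $\sigma=1$, no obstacles, $l^+=0$ and
\begin{gather*}
X_1=G_1=\{9\},\quad F_1=[-4,4],\\
X_2=[0,1],\quad G_2=\{0\},\quad F_2=\{-1\}.
\end{gather*}
Let $h_p=2^{-p-2}$, $X_2^p=X_2\cap h_p\mathbb Z$, $\epsilon_p=2^{-\lceil\sqrt p\rceil}$ and $n_p=\lceil p/\kappa_p\rceil$. The hypotheses of \cite{ZZ} hold, as do (a) and (b).

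Let $p=j^2$ and $Q=(j-1)^2$ with $j$ large. Successive moves on grid $p$, starting within $h_p$ of $x=(9,1/3)$, first enter the skipped set after $k\le1/\epsilon_p\le n_p$ steps, at a node $z$ with
\[
z_2>3\epsilon_p,\qquad|z_2-(\tfrac13-k\epsilon_p)|\le3h_p/\epsilon_p=6\cdot2^{-j}h_Q.
\]
Since $\frac13-k\epsilon_p$ is at distance $h_Q/3$ from $h_Q\mathbb Z$, the node $z$ first appeared on a grid $q\in(Q,p]$. On all these grids the time step is $\epsilon_p$. So $z$ received the value $(0,1)$ and has been skipped ever since. All values computed within $h_p$ of $x$ on grid $p$ therefore have second entry $1$, although robot $2$ arrives at time $1/3$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary}

We use three elementary facts.

\emph{(F1) In bounded time, a chain meets only fine grids.} A chain from $(z,p,n_p)$ needs time $\sum_{j=q+1}^pn_j\epsilon_j$ to reach grid $q$. By (B2), the least index it can reach within a fixed time tends to infinity with $p$. On bounded time intervals, the quantities $\epsilon_q$, $h_q$, $r_i^q$, $\alpha_q/\epsilon_q$ and $1-\kappa_q/\epsilon_q$ are therefore uniformly $o(1)$ as $p\to\infty$.

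\emph{(F2) Robots near their goals obstruct no one.} Replace some components of a point of $\Sf$ by points $a_i\in X_i^F$ with $d(a_i,G_i)\le r_i^1$, for instance by points of $G_i$. The result is in $\Sf$, because (B3) puts $a_i$ farther than $\sigma$ from every point of $X_j^F$ for $j\ne i$.

\emph{(F3) One Euler step.} Let $\xi(\cdot)$ solve \eqref{eq:dyn} on $[s,s+\epsilon]$, and let $\zeta\in X_i$ satisfy $\|\zeta-\xi(s)\|\le\beta$. Then
\[
d\big(\xi(s+\epsilon),\zeta+\epsilon F_i(\zeta)\big)\le\beta+\epsilon l_i\beta+\tfrac12\epsilon^2l_iM_i.
\]
Indeed, $\dot\xi(s+u)$ is within $l_i(\beta+M_iu)$ of the compact convex set $F_i(\zeta)$ for almost every $u\in[0,\epsilon]$, and we integrate over $u$.

\subsection{Values as costs of chains}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use induction, in the order in which the values are computed. The chain consisting of $(z,q,n)$ alone has $\Psi(c)=\chi^q(z)$. Every longer chain from this triple has $\Psi(c)\preceq\chi^q(z)$, since parked robots stay parked and are not charged. So the one-triple chain may be ignored whenever a step is available.

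Let $n\ge1$. If $z$ has no successor, both sides equal $\{\chi^q(z)\}^\uparrow$. Otherwise split off the first move, which adds $\kappa_q\chi^q(z)$ to the cost. The identity
\[
\Psi(a+b)=\Psi(a)+\Psi(b)-\Psi(a)\circ\Psi(b),
\]
whose right side is monotone in $\Psi(b)$, shows that the chains generate the profile of \eqref{eq:update}.

Let $n=0$. If $z\in\X^{q-1}$, then $z\in\Sf^{q-1}$, and the unique transfer gives the first line of \eqref{eq:init}. Otherwise the union in \eqref{eq:init} consists of $\chi^q(z)$, the sets $v^{q-1}(z')$ with $z'\in X_E^q(z)\cap\Sf^{q-1}$, and possibly $\one$. The first corresponds to the one-triple chain and the second to the transfers. The third does not affect the profile.
\end{proof}

\subsection{From chains to motions}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $T$ be the largest finite entry of $c$, or $0$ if there is none. Let $b_i^p$ be the time at which robot $i$ is first parked, or the duration of the chain if it never is. Interpolate its positions linearly in time up to that triple, and hold it fixed afterwards. This gives a curve $w_i^p$ on $[0,\infty)$. Since $\alpha_q/\epsilon_q$ is bounded, these curves have a common Lipschitz constant $L$. By the Arzel\`a--Ascoli theorem, along a subsequence $w^p\to w$ locally uniformly and $b_i^p\to b_i\in[0,\infty]$. Clearly $w(0)=x$.

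\emph{Arrival.} The ratios $\kappa_q/\epsilon_q$ lie in $(0,1]$ and tend to $1$. If $c_i<\infty$, it follows that $b_i^p$ is bounded, and (F1) gives $b_i=c_i$ and $w_i(c_i)\in G_i$. In particular, the chains last at least $T-o(1)$. If $c_i=\infty$, then $b_i\ge T$, because $b_i^p$ is either the duration of the chain or at least $c_i^p$.

\emph{Safety.} Consider a triple $(z,q,n)$ reached at a time $s\le T$. The node $z$ is within $h_q$ of $\Sf$. It differs from $w^p(s)$ only in parked components, and for these $d(w_i^p(s),G_i)\le r_i^q$. By (F2) and (F1),
\[
d(w^p(s),\Sf)\le h_q+\textstyle\sum_ir_i^q=o(1).
\]
Such times $s$ become dense in $[0,T]$, so $w([0,T])\subseteq\Sf$.

\emph{Dynamics.} Let $0\le s<s'<\min(b_i,T)$. For large $p$, every segment of $w_i^p$ that meets $[s,s']$ is a move of an active robot, starting within $L(s'-s)+o(1)$ of $w_i(s)$. By (F1), its slope lies in the compact convex set
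\[
F_i(w_i(s))+\big(l_iL(s'-s)+o(1)\big)\B.
\]
So does the average slope $(w_i^p(s')-w_i^p(s))/(s'-s)$. Letting $p\to\infty$ and then $s'\downarrow s$ gives $\dot w_i(s)\in F_i(w_i(s))$ wherever the derivative exists.

Finally, restrict $w$ to $[0,T]$ and stop each robot at its first visit to its goal. By (F2) the resulting curve $y$ stays in $\Sf$. It is a motion with $\vartheta(y)\preceq c$.
\end{proof}

\subsection{From motions to chains}

Let $y$ be defined on $[0,T]$, and put $t=\vartheta(y)$. List the index $p$ exactly $n_p$ times, then $p-1$ exactly $n_{p-1}$ times, and so on, to obtain $q_0,q_1,\dots$. Put $s_0=0$ and $s_{k+1}=s_k+\epsilon_{q_k}$. Move number $k$ of a chain from $(x^p,p,n_p)$ takes place on grid $q_k$ during $[s_k,s_{k+1}]$. A transfer separates it from the next move exactly when $q_{k+1}=q_k-1$. For large $p$, (B2) gives an $m$ with $s_m\le T<s_{m+1}$. Below, $p$ is large, $q=q_k$ and $q'=q_{k+1}$.

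\begin{proof}[Proof of Lemma~\ref{lem:round}]
We have
\begin{equation}\label{eq:key}
\rho_{q'}\le h_q\qquad(k<m).
\end{equation}
Under (a) this follows from (B1) and (F1). Under (b) it holds because $n_p\epsilon_p>T$, so that $q_m=p$.

We construct a chain through nodes $z^k\in\X^{q_k}$, $0\le k\le m$, together with \emph{anchors} $a^k\in\Sf$ such that
\begin{equation}\label{eq:inv}
\begin{aligned}
&\|z_i^k-a_i^k\|\le\rho_{i,q_k}&&\text{for all }i,\\
&a_i^k=y_i(s_k)&&\text{for all $i$ active at }z^k.
\end{aligned}
\end{equation}
Start with $z^0=x^p$ and $a^0=x$. If $i$ is active at $z^k$, then \eqref{eq:inv} gives $d(y_i(s_k),G_i)>M_i\epsilon_q$, and hence
\begin{equation}\label{eq:late}
t_i>s_{k+1}.
\end{equation}

\emph{Move.} Let $k<m$. Give each active robot the anchor $y_i(s_{k+1})$, and send it to a nearest node of $X_i^{q'}\subseteq X_i^q$. By \eqref{eq:late}, (F3) applies with $\beta=h_q$. It puts the new anchor within $\alpha_q-h_q$ of $z_i^k+\epsilon_qF_i(z_i^k)$. By \eqref{eq:key}, the chosen node is within $\alpha_q$ of that set.

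Each parked robot keeps its node and its anchor. That anchor is within $r_i^q+h_q\le r_i^1$ of $G_i$, by (F1). Applying (F2) to $y(s_{k+1})$ shows that the new vector of anchors is in $\Sf$. The new joint node is within $\rho_{q'}\le h_q$ of it, so it lies in $\Sf^q$ and the move is legal.

\emph{Transfer.} Suppose $q'=q-1$. Any component now outside $X_i^{q'}$ belongs to a parked robot. Replace its anchor by a point of $G_i$, and replace the component by a node of $X_i^{q'}$ nearest to that point. By \eqref{eq:key} this node is within $h_q\le r_i^q$ of $G_i$. By (F2) the anchors still form a point of $\Sf$, so the joint node is in $\Sf^{q'}$. This is a legal transfer. With or without a transfer, \eqref{eq:inv} now holds for $k+1$.

By \eqref{eq:late} with $k=m$, every robot with $t_i<\infty$ is parked at $z^m$. By \eqref{eq:late} again, it is charged only for moves that end before $t_i$. Since $\kappa_q\le\epsilon_q$, its cost is at most $t_i$.
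\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
By Peano's existence theorem, the restriction of $y_i$ to $[0,\min(t_i,T)]$ extends to a solution $\bar y_i$ of \eqref{eq:dyn} on a slightly longer compact interval, inside the interior of $X_i$. We construct $z^0=x^p,\dots,z^{m+1}$ robot by robot, and check safety at the end. By (F1), on all grids involved,
\[
\rho_{q'}\le\alpha_q\le r_i^q,\qquad 2h_q\le M_i\epsilon_q.
\]

Up to and including the step at which robot $i$ parks, we maintain $\|z_i^k-\bar y_i(s_k)\|\le2h_{q_k}$. Suppose that this holds at $k$ and that the robot is active. By (F3) with $\beta=2h_q\le M_i\epsilon_q$, the point $b=\bar y_i(s_{k+1})$ is within $\alpha_q$ of some $\zeta\in z_i^k+\epsilon_qF_i(z_i^k)$. Shift $b$ toward $\zeta$ by $\min(\rho_{q'},\|b-\zeta\|)$. The shifted point lies in $X_i$, as $p$ is large, and is within $\alpha_q-\rho_{q'}$ of $\zeta$. A nearest node of $X_i^{q'}$ is thus within $\alpha_q$ of $\zeta$ and within $2h_{q'}$ of $b$. Take it as $z_i^{k+1}$.

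If $t_i<\infty$, some $j\le m+1$ has $|s_j-t_i|\le\epsilon_{q_j}/2$. The robot parks at step $j$ at the latest, since $2h_{q_j}+M_i\epsilon_{q_j}/2\le r_i^{q_j}$. Its cost is therefore at most $t_i+o(1)$, and $\bar y_i$ is never needed outside its domain.

On each compact subinterval of $[0,t_i)\cap[0,T]$, the curve $y_i$ keeps a positive distance from $G_i$. So a robot with $t_i=\infty$ never parks, and any other robot parks at time $t_i+o(1)$, within $o(1)$ of $y_i(t_i)$. At a transfer, send each parked component outside $X_i^{q'}$ to a node of $X_i^{q'}$ nearest to $y_i(t_i)$. This is allowed because $\rho_{q'}\le r_i^q$.

Every joint node used at time $s_k$ is now within $o(1)$ of $y(\min(s_k,T))$, uniformly in $k$. Since $y([0,T])$ is a compact subset of the interior of $\Sf$, all these nodes lie in $\Sf$ for large $p$. They therefore form a chain.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

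\begin{proof}
Let $\tau\in\Limsup_pW_p(x)$. Along a subsequence, $\tau$ is the limit of points $\tau^p\in E_{v^p}(z^p)$ with $z^p\to x$. If $\tau\ne\one$, then eventually $z^p\in\Sf^p$, and Lemma~\ref{lem:chain} gives chains with $\Psi(c^p)\preceq\tau^p$. Pass to a subsequence along which $c^p$ converges. Lemma~\ref{lem:limit} gives a motion $y$ from $x$ with $\Psi(\vartheta(y))\preceq\tau$. As $\one\in A(x)$ too,
\begin{equation}\label{eq:outer}
\Limsup_{p\to\infty}W_p(x)\subseteq A(x)^\uparrow\subseteq E_{v^*}(x).
\end{equation}

Since $\eta_p\ge\rho_p$, we have $E_{v^p}(x^p)\subseteq W_p(x)$. The set $\Liminf_pW_p(x)$ is closed, is upward closed in $[0,1]^N$, and contains $\one$. Under (a) or (b) it contains $A(x)$, by Lemmas~\ref{lem:chain} and \ref{lem:round}. Under (c) it contains $A^\circ(x)$, by Lemmas~\ref{lem:chain} and \ref{lem:interior}. In each case it contains $v^*(x)$, and hence $E_{v^*}(x)$. Together with \eqref{eq:outer}, this proves \eqref{eq:conv}.
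\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By (A8), $h_{p-1}/\epsilon_p\le\alpha_p/\epsilon_p\to0$. Choose $p_0\ge1$ with $\epsilon_p>2h_{p-1}$ for $p>p_0$. Let $h_p'=h_p$ for $p\le p_0$ and $h_p'=h_{p-1}$ for $p>p_0$. These tolerances satisfy (B1) and (a), while (B2) and (B3) are unchanged. Apply Theorem~\ref{thm:main} with $\eta_p=h_p\ge\rho_p$.
\end{proof}

\begin{remark}\label{rem:feedback}
The set $A(x)$ does not depend on the $n_p$, so we may choose them to satisfy (b). Then \eqref{eq:conv} and \eqref{eq:outer} show that every element of $v^*(x)$ other than $\one$ is attained by a motion $y$. End $y$ at its last arrival. It is then injective, since deleting a loop would advance that arrival and delay no other. Choose $u(s)$ with $\dot y_i(s)=f_i(y_i(s),u_i(s))$ almost everywhere before the arrival of robot $i$, and set $\pi(y(s))=u(s)$. Extended arbitrarily to $\X$, this is a feedback policy that has $y$ as a closed-loop solution. Restricting to closed-loop solutions therefore leaves $v^*$ unchanged.

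Suppose also, as in \cite{ZZ}, that no successor set is empty. In Lemma~\ref{lem:limit}, prolong each chain by infinitely many moves on its last grid. This preserves (F1) and does not increase the cost. Along a subsequence on which the new costs converge, the same proof works on every bounded time interval and gives a motion that is safe on $[0,\infty)$. Thus \eqref{eq:outer} holds with only such motions, and requiring safety at all times also leaves $v^*$ unchanged.
\end{remark}

\section{Conclusion}

Unrolling the multi-grid recursion reduces its convergence to one compactness argument and one rounding argument. The rounding argument shows what is missing from the hypotheses of \cite{ZZ}: the nodes that carry values from the preceding grid need not belong to the current discrete safety region. Under Assumptions~\ref{as:model} and \ref{as:par}, the condition $\rho_{p-1}\le h_p$ retains enough of them and gives convergence at every state. Convergence rates and the convergence of the computed policies are not addressed here.

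\end{document}
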